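\documentclass[onecolumn]{article}
\usepackage{palatino,amssymb}
\usepackage[fleqn]{amsmath}
\usepackage[round]{natbib}
\usepackage[skip=3mm]{parskip}

\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\newenvironment{proof}{{\em Proof.}}{\hfill\rule[-1pt]{5pt}{5pt}\par\medskip}

\newcommand{\IR}{\mathbb{R}}
\newcommand{\IE}{\mathbb{E}}
\newcommand{\RHinf}{\mathbb{RH}_\infty}

\title{A Pole Placement Proof of the Instability Margin Formula\\
for a Class of Parametrized LTI Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Hara, Iwasaki, and Hori on the robust
instability radius of a linear time-invariant (LTI) system that depends on the static gain of
its perturbation. The theorem expresses the radius through peak gains. It applies to strictly
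proper scalar systems without imaginary poles which, on the relevant parameter interval, have a
nonzero even number of unstable poles and are marginally stabilized, with a single mode at the
peak frequency, by a stable all-pass function of order at most one. The peak gain must also be
continuous at the ends of that interval. The original proof uses this tacitly, and we show that
it cannot simply be dropped. Our proof replaces two successive root locus arguments by one explicit
second order perturbation, and needs only the continuity of polynomial roots. Under the same
conditions on the system, it also determines the radius at the large static gains that the
original analysis does not cover.
\end{abstract}

\section{Introduction}

An oscillator such as the repressilator \citep{elowitz} relies on the instability of an
equilibrium, and it is natural to ask how large a stable perturbation must be to remove that
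instability. This size is called the robust instability radius (RIR). Finding it is a minimum
norm version of the strong stabilization problem \citep{youla}, with one further constraint.
The static gain $e$ of the perturbation moves the equilibrium, so the linearization $g_e(s)$
must be stabilized by a perturbation whose static gain is exactly $e$.
\citet[Theorem~1]{hih} identified a class of systems for which the RIR is nevertheless the
infimum of $1/\|g_e\|_{L_\infty}$ over a computable interval.

The difficult half of their theorem is the construction of nearly optimal perturbations.
Starting from a marginally stabilizing all-pass function, they add a small generic term and
obtain strict stability from the angles of a root locus. They then correct the static gain by a
filter with a second small parameter, chosen after the first. That the filter preserves
stability is shown by counting the unstable zeros of an auxiliary function along a homotopy
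and drawing a second root locus.

In this paper, a single construction does all of this. We write down a second order
perturbation that has the required static gain and places the two critical closed-loop poles at
prescribed stable locations. Only one pole is then in doubt, and the sign of the constant term
of the characteristic polynomial decides it. The norm is bounded by comparing three pairs of
coefficients. No genericity, direction of root motion, or nested limit is involved. This
argument replaces Proposition~1, Lemma~3, and the estimates in the proof of Lemma~4 of
\citet{hih}.

Several ingredients come from earlier work. The small gain lower bound is due to \citet{inoue},
and we include a proof. All-pass marginal stabilization appears in \citet{neuron}, where the sign
of the constant term is also used as a necessary condition for stability. The idea of setting
the static gain with a slow pole, and the final comparison at an endpoint of the interval, are
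from \citet{hih}. Matching one complex value with two real coefficients is familiar from the
necessity proof of the small gain theorem \citep[Chapter~9]{zhou}. Later papers characterize
marginal stabilizability by phase change rates \citep{pcr} and treat discrete-time
\citep{discrete} and networked \citep{network} systems. The first two still pass from marginal
to strict stability through the original perturbation result. We know of no other proof of the
parametrized theorem.

Section~\ref{sec:fixed} gives the lower bound and the construction for a fixed system, and
Section~\ref{sec:param} deduces the theorem. Section~\ref{sec:appl} contains examples, and
Section~\ref{sec:concl} concludes. The proposition and the two lemmas are proved in the
appendices.

Our notation is as follows. The real and imaginary parts of $z$ are $\Re(z)$ and $\Im(z)$.
The set of proper stable real rational functions is $\RHinf$. Both $\|\cdot\|_{L_\infty}$ and,
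for stable functions, $\|\cdot\|_{H_\infty}$ denote the supremum of the modulus on the imaginary
axis. OLHP, ORHP, and CRHP stand for the open left, open right, and closed right half planes.
A polynomial is Hurwitz if all its roots are in the OLHP. Roots and poles are counted with
multiplicity. By {\em continuity of roots} we mean the standard fact that the roots of a monic
polynomial of fixed degree depend continuously on its coefficients.

\section{Bounds for Fixed LTI Systems}
\label{sec:fixed}

This section bounds the norm of a stabilizing perturbation from below, and then constructs
stabilizing perturbations with a prescribed static gain.

\subsection{Definitions and Lower Bound}
\label{subsec:def}

Let $g(s)=n(s)/d(s)$ be strictly proper, where $n$ and $d$ are coprime real polynomials and $d$
is monic. Assume that $g$ has no poles on the imaginary axis and $\nu\geq1$ poles in the ORHP.
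Write a perturbation $\delta\in\RHinf$ as $\delta=y/x$ with $x$ monic and Hurwitz, common
factors being allowed. The positive feedback loop has the monic characteristic polynomial
\begin{equation} \label{eq:char}
 p(s):=x(s)d(s)-y(s)n(s).
\end{equation}
A CRHP root of $p$ is either a solution of $\delta(s)g(s)=1$ or an unstable pole of $g$ at which
$\delta$ vanishes. Thus $\delta$ (internally) {\em stabilizes} $g$ exactly when $p$ is Hurwitz.

We state the small gain bound in a form that also counts the roots.

\begin{lemma} \label{lem:count}
If $\delta\in\RHinf$ and $\|\delta\|_{H_\infty}\leq1/\|g\|_{L_\infty}$, then $p$ has at least
$\nu$ roots in the CRHP.
\end{lemma}

The proof is in Appendix~\ref{app:lemmas}.

\subsection{Upper Bound via Pole Placement}

Following \citet{hih}, a perturbation achieves {\em $\omega_c$-stability} if it leaves a single
mode at frequency $\omega_c\geq0$ and stabilizes all others. That is, the CRHP roots of $p$ are
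one simple pair $\pm j\omega_c$ if $\omega_c>0$, and one simple root at the origin if
$\omega_c=0$.

Every stable all-pass function of order at most one can be written as
\begin{equation} \label{eq:allpass}
 \delta_0(s)=\frac{\alpha_0s+\beta_0}{s+a}, \qquad a>0, \qquad
 |\alpha_0|=\frac{|\beta_0|}{a}=\|\delta_0\|_{H_\infty},
\end{equation}
where a constant $b$ is written as $(bs+b)/(s+1)$. Suppose that $\delta_0$ achieves
$\omega_c$-stability with $\omega_c>0$. Given $e\in\IR$ and a small $t>0$, define
\begin{equation} \label{eq:delta}
 \delta_t(s):=\frac{\alpha_ts^2+\beta_ts+et}{s^2+as+t}.
\end{equation}
For any real $\alpha_t$ and $\beta_t$, this function is stable and has static gain $e$. We
choose the two coefficients so that $\lambda_t:=-t+j\omega_c$ is a closed-loop pole. The
equation $\delta_t(\lambda_t)g(\lambda_t)=1$ reads
\begin{equation} \label{eq:interp}
 \alpha_t\lambda_t+\beta_t=z_t:=\frac{1}{\lambda_t}
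 \left(\frac{\lambda_t^2+a\lambda_t+t}{g(\lambda_t)}-et\right),
\end{equation}
and its real solution is $\alpha_t=\Im(z_t)/\omega_c$, $\beta_t=\Re(z_t)+t\alpha_t$.
Since $\delta_0(\lambda_0)g(\lambda_0)=1$, the number $z_t$ is defined and continuous for $t$
near $0$, and $z_0=\alpha_0\lambda_0+\beta_0$. Hence
\begin{equation} \label{eq:limit}
 (\alpha_t,\beta_t)\to(\alpha_0,\beta_0) \quad \mbox{as } t\downarrow0.
\end{equation}

\begin{prop} \label{prop:place}
Suppose that $\delta_0$ in (\ref{eq:allpass}) achieves $\omega_c$-stability with $\omega_c>0$,
and that $d(0)>en(0)$. Then $\delta_t$ stabilizes $g$ for all sufficiently small $t>0$, and
\[
 \limsup_{t\downarrow0}\|\delta_t\|_{H_\infty}\leq\max\{|e|,\|\delta_0\|_{H_\infty}\}.
\]
\end{prop}

The proof is in Appendix~\ref{app:prop}.

\section{Exact RIR for Parametrized Systems}
\label{sec:param}

We now show that the two bounds meet for the class considered by \citet{hih}.

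\subsection{Definition of the RIR}

Let $\IE$ be an open interval containing $0$. For each $e\in\IE$, let $g_e(s)$ be a system as in
Section~\ref{subsec:def}, that is, real rational, strictly proper, unstable, and without
imaginary poles. Define
\begin{align*}
 &\mu(e):=\inf\{\,\|\delta\|_{H_\infty}:\ \delta\in\RHinf \mbox{ stabilizes } g_e,\
 \delta(0)=e\,\},\\
 &\mu_*:=\inf_{e\in\IE}\mu(e), \qquad \rho_p(e):=1/\|g_e\|_{L_\infty},
\end{align*}
with $\inf\emptyset=\infty$. The number $\mu_*$ is the RIR of the family. The class of interest
is described by two conditions.
\begin{itemize}
\item[(a)] A stable all-pass function of order at most one and of norm $\rho_p(e)$ achieves
$\omega_p$-stability for $g_e$, where $\omega_p\geq0$ is a frequency at which $|g_e(j\omega)|$
is maximal.
\item[(b)] The number of ORHP poles of $g_e$ is even and nonzero.
\end{itemize}
These are conditions (a) and (b) of \citet[Lemma~4]{hih}. There, (a) is called Condition~2, and
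the all-pass function is written as $b(s-a)/(s+a)$ with $a\geq0$.

\subsection{Lemma for a Prescribed Static Gain}

\begin{lemma} \label{lem:mu}
Fix $e\in\IE$ and suppose that $g_e$ satisfies (a) and (b). Then
\[
 \mu(e)=\begin{cases}
 \max\{|e|,\rho_p(e)\} & \mbox{if } eg_e(0)<1,\\
 \infty & \mbox{if } eg_e(0)\geq1.
 \end{cases}
\]
\end{lemma}

The proof is in Appendix~\ref{app:lemmas}. Lemma~4 of \citet{hih} is the special case
$|e|<\rho_p(e)$, which is all that the theorem requires.

\subsection{The Exact Formula}

\begin{theorem}[\citealp{hih}] \label{thm:main}
Let $\IE_*\subset\IE$ be the largest interval containing $0$ on which $|e|<\rho_p(e)$. Suppose
that $g_e$ satisfies (a) and (b) for all $e\in\IE_*$, and that $\rho_p$ is continuous at each
endpoint of $\IE_*$ that lies in $\IE$. Then
\[
 \mu_*=\inf_{e\in\IE_*}\rho_p(e).
\]
\end{theorem}

\begin{proof}
Denote the right-hand side by $m$. For $e\in\IE_*$ we have $|eg_e(0)|\leq|e|/\rho_p(e)<1$, so
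Lemma~\ref{lem:mu} gives $\mu(e)=\rho_p(e)$. It remains to show that $\mu(e)\geq m$ for
$e\in\IE\setminus\IE_*$. Let $e_1\in\IE$ be the endpoint of $\IE_*$ on the closed segment from
$0$ to $e$. Continuity at $e_1$ gives $m\leq\rho_p(e_1)$. It also gives $\rho_p(e_1)\leq|e_1|$,
for otherwise $\IE_*$ would extend beyond $e_1$. Since $|\delta(0)|\leq\|\delta\|_{H_\infty}$
for every $\delta\in\RHinf$, we obtain
\begin{equation} \label{eq:chain}
 m\leq\rho_p(e_1)\leq|e_1|\leq|e|\leq\mu(e),
\end{equation}
as required.
\end{proof}

Continuity is not listed in the original statement. We use it only for the first two
inequalities in (\ref{eq:chain}), and the original proof asserts both of them at the same step.
Our argument therefore applies whenever the original one does. Section~\ref{subsec:second}
shows that the formula can fail if nothing is assumed about the dependence on $e$.

\section{Applications}
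\label{sec:appl}

\subsection{A Second Order System}
\label{subsec:second}

Let $g(s)=1/(s^2-2s+5)$, with poles $1\pm2j$. From $|g(j\omega)|^{-2}=(\omega^2-3)^2+16$, the
peak gain is $1/4$ and $\omega_p=\sqrt3$. The all-pass function $\delta_0(s)=4(3-s)/(s+3)$ gives
the characteristic polynomial $(s^2+3)(s+1)$, so (a) and (b) hold. The characteristic polynomial
for $\delta_t$ is a monic quartic with cubic coefficient $1$, constant term $(5-e)t$, and
roots $-t\pm j\sqrt3$. It therefore equals
\[
 \big((s+t)^2+3\big)\left(s^2+(1-2t)s+\frac{(5-e)t}{3+t^2}\right).
\]
For $0<t<1/2$, this is Hurwitz exactly when $e<5$, which is the condition $eg(0)<1$ of
Lemma~\ref{lem:mu}.

The same system shows the role of continuity. Take $\IE=(-2,2)$, with $g_e=g$ for $|e|<1$ and
$g_e=4g$ otherwise. Every $g_e$ satisfies (a) and (b), the interval $\IE_*$ is $(-1,1)$, and
$\rho_p(e)=4$ on it. However, $\rho_p(1)=1$ and $g_1(0)=4/5$, so Lemma~\ref{lem:mu} gives
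$\mu_*\leq\mu(1)=1<4$.

\subsection{The Repressilator}

For the repressilator model of \citet[Section~4]{hih}, the linearization has the form
\[
 g_e(s)=\frac{-k(e)}{(s+c_1)(s+c_2)(s+c_3)+k(e)},
\]
with degradation rates $c_i>0$ and loop gain $k(e)>0$. Since $-1<g_e(0)<0$, we have
$eg_e(0)<1$ whenever $|e|<1$. Thus $\mu(e)=\max\{|e|,\rho_p(e)\}$ at every such $e$ for which
$g_e$ has no imaginary poles and satisfies (a) and (b).

For their parameter values, those authors check these conditions on $(-0.94,1)$, partly by
numerical computation, and report $\IE_*=(-0.6027,0.3218)$ and $\mu_*=0.3218$. Given their
check, which we have not repeated, Lemma~\ref{lem:mu} extends the determination of $\mu(e)$ from
$\IE_*$ to all of $(-0.94,1)$.

\section{Conclusion}
\label{sec:concl}

We have proved the RIR formula of Hara, Iwasaki, and Hori under the assumptions used in their
proof, by assigning the critical poles directly. The single family (\ref{eq:delta}) provides
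strict stability, the prescribed static gain, and the optimal norm in the limit. In particular,
under (a) and (b), perturbations of order at most two suffice to approach $\mu(e)$ whenever it is
finite.

\appendix

\section{Proof of Proposition~\ref{prop:place}}
\label{app:prop}

By hypothesis, $(s+a)d-(\alpha_0s+\beta_0)n=(s^2+\omega_c^2)r$ with $r$ Hurwitz. By
(\ref{eq:limit}), the monic characteristic polynomial
\[
 p_t(s):=(s^2+as+t)d(s)-(\alpha_ts^2+\beta_ts+et)n(s)
\]
tends to $s(s^2+\omega_c^2)r(s)$ as $t\downarrow0$. For small $t>0$, continuity of roots puts
all but three roots of $p_t$ near those of $r$, and hence in the OLHP. By (\ref{eq:interp}), two
of the other three are $-t\pm j\omega_c$, which are also in the OLHP. The last root is real, as
non-real roots come in conjugate pairs. If it were nonnegative, we would have $p_t(0)\leq0$,
because a real monic Hurwitz polynomial has a positive constant term. But
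\[
 p_t(0)=t\big(d(0)-en(0)\big)>0.
\]
Hence $p_t$ is Hurwitz.

For the norm, let $0<t<a^2/2$. The denominator below has positive coefficients, so a term by
term comparison gives, for all $\omega\in\IR$,
\begin{align*}
 |\delta_t(j\omega)|^2
 &=\frac{\alpha_t^2\,\omega^4+(\beta_t^2-2\alpha_tet)\,\omega^2+e^2t^2}
        {\omega^4+(a^2-2t)\,\omega^2+t^2}\\
 &\leq\max\left\{\alpha_t^2,\ \frac{\beta_t^2-2\alpha_tet}{a^2-2t},\ e^2\right\}.
\end{align*}
By (\ref{eq:allpass}) and (\ref{eq:limit}), the first two entries of the maximum tend to
$\|\delta_0\|_{H_\infty}^2$. This proves the bound.

\section{Proofs of Lemmas~\ref{lem:count} and \ref{lem:mu}}
\label{app:lemmas}

{\bf $\bullet$ Proof of Lemma~\ref{lem:count}}

For $0\leq\theta\leq1$, the polynomials $xd-\theta yn=xd\,(1-\theta\delta g)$ are monic and of
the same degree. For $\theta<1$ they have no imaginary roots, since $xd\neq0$ and
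$|\theta\delta g|<1$ on the imaginary axis. By continuity of roots, their number of ORHP roots
is constant on $0\leq\theta<1$, and at $\theta=0$ it is $\nu$. Letting $\theta\uparrow1$ shows
that $p$ has at least $\nu$ roots in the CRHP.

{\bf $\bullet$ Proof of Lemma~\ref{lem:mu}}

Write $g_e=n/d$ as in Section~\ref{subsec:def}. By (b), the real monic polynomial $d$ has an
even number of positive roots. As $d(0)\neq0$, it follows that $d(0)>0$. Thus $eg_e(0)<1$ is
equivalent to $d(0)>en(0)$. If this fails, every $\delta\in\RHinf$ with $\delta(0)=e$ gives
$p(0)=x(0)(d(0)-en(0))\leq0$ in (\ref{eq:char}), so $\mu(e)=\infty$.

Now let $eg_e(0)<1$. We have $\mu(e)\geq|e|$ because $\|\delta\|_{H_\infty}\geq|\delta(0)|$, and
$\mu(e)\geq\rho_p(e)$ by Lemma~\ref{lem:count}. The same lemma shows that the all-pass function
in (a) leaves at least $\nu\geq2$ roots in the CRHP, which rules out $\omega_p=0$.
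Proposition~\ref{prop:place} therefore applies with $\omega_c=\omega_p$ and gives
$\mu(e)\leq\max\{|e|,\rho_p(e)\}$.

\end{document}
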